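# Three Estimates Are Necessary and Sufficient for Magnetometer-Free GPS/IMU Attitude and Gyro Bias Estimation Under Uniform Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an accelerated rigid body equipped with a GPS receiver, an accelerometer and a gyroscope with unknown constant bias, but no magnetometer. The apparent acceleration is assumed Lipschitz and non-vanishing. We prove that at most three attitude and gyro-bias states are consistent with the measurements, except for two explicit types of motion, which leave a continuum. If the accelerometer bias is also unknown, the sharp bound is four, provided that the inertial direction of the apparent acceleration is not constant and the accelerometer readings are not collinear on any time interval. We then construct a hybrid observer that outputs three estimates on $SO(3)$. Under boundedness assumptions and uniform observability of the linearized model, with known constants, the distance from the true state to the nearest estimate converges globally exponentially, robustly to small noise. The observer also estimates the accelerometer bias when the readings are uniformly non-coplanar. Finally, we show that two estimates do not suffice, even with a calibrated accelerometer and an arbitrarily small gyro bias.

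## I. Introduction

The attitude of an accelerating vehicle is commonly estimated by combining an inertial measurement unit (IMU) with GPS velocity. Berkane and Tayebi [1] proposed observers on $SO(3)$ for this problem that also estimate the gyro bias. To enlarge the domain of convergence, they reset the attitude estimate to the best of three candidates according to a measurable cost. Like the earlier designs [2]–[4], their observers rely on a magnetometer.

Magnetometers are easily disturbed, and many navigation systems operate without one. The apparent acceleration is then the only vector that links the body frame to the inertial frame. At each instant it leaves one angle undetermined, and this angle must be recovered through a gyroscope whose bias is itself unknown. The usual theory for this situation is local: if the linearized model is uniformly observable, a Kalman-type observer converges from nearby initial conditions [5], [6]. It does not say how many other states explain the same data, or what can be guaranteed from an arbitrary initial estimate.

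This paper answers both questions for a Lipschitz, non-vanishing apparent acceleration.

1. With a calibrated accelerometer, the number of consistent states is one, two, three or infinite. It is infinite exactly for two explicit types of motion (Theorem 1).
2. With an unknown accelerometer bias, the sharp bound is four, provided that the readings are collinear on no time interval and the inertial direction of the apparent acceleration is not constant (Theorem 2).
3. Under boundedness and uniform observability, with known constants, a finite-dimensional hybrid observer with three outputs converges globally exponentially, in the sense of the distance to the nearest output. It handles an accelerometer bias under an additional non-coplanarity condition (Theorem 3).
4. Under boundedness and uniform observability, no estimator with one or two outputs can guarantee convergence, even almost globally and with a calibrated accelerometer (Theorem 4).

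The main step is the exclusion of a fourth state in Theorem 1. We show that three consistent states force all consistent biases onto a moving space cubic, on which their parameters are roots of a polynomial of degree five. Four such roots would force the square of a real number to be negative.

## II. Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,e_3$ for the canonical basis of $\mathbb R^3$, and $[x]_\times y=x\times y$. The rotation of angle $\theta$ about $u\in\mathbb S^2$ is $\mathcal R_a(\theta,u)=e^{\theta[u]_\times}$. The half-turn about $u$ is $H(u)=\mathcal R_a(\pi,u)=2uu^\top-I$. The distance between $R,R'\in SO(3)$ is the rotation angle of $R'R^\top$.

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and $i$ denotes the imaginary unit. In this notation,
$$
(f,0)\times(\zeta,h)=\big(-ifh,\ \operatorname{Im}(\bar f\zeta)\big). \tag{1}
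$$

Let $n(t)\in\mathbb S^2$ be Lipschitz. A *parallel frame* along $n$, in the sense of Bishop [7], is a solution $F(t)\in SO(3)$ of $\dot F=[n\times\dot n]_\times F$ with $Fe_3=n$ at one time, and hence at all times. There is a bounded measurable complex function $f$ such that, almost everywhere (a.e.),
$$
\dot F=F[(f,0)]_\times,\qquad \dot n=F(-if,0),\qquad |f|=\|\dot n\|. \tag{2}
$$

## III. Problem Formulation

Consider the dynamics
$$
\dot v=ge_3+Ra,\qquad \dot R=R[\omega]_\times , \tag{3}
$$
where $R\in SO(3)$ is the attitude, $v$ the inertial velocity, $\omega$ the angular velocity and $a$ the body-frame apparent acceleration. The inertial apparent acceleration is $r=Ra=\dot v-ge_3$. The available measurements are
$$
v,\qquad \omega_y=\omega+b,\qquad a_y=a+d,
$$
where $b$ and $d$ are constant biases. The gyro bias $b$ is always unknown. The accelerometer is *calibrated* if $d$ is known.

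In Sections V and VI, the measurements come from a motion on a compact interval $\mathcal I$ of positive length. We assume there only that $\omega$ is bounded and measurable, and that $a$ is Lipschitz and does not vanish. A *consistent state* is a triple $(R(\cdot),b,d)$ such that
$$
\dot R=R[\omega_y-b]_\times,\qquad R(a_y-d)=r\quad\text{on }\mathcal I. \tag{4}
$$
It is determined by the biases and the attitude at one time. We omit $d$ when it is known. No estimator can distinguish between consistent states.

For observer design, let $\beta$ be the vector of unknown biases, so that $\beta=b$ or $\beta=(b,d)$. The linearization of (3) for an attitude perturbation $e^{[\xi]_\times}R$ is
$$
\dot\xi=-R\,\delta b,\qquad \dot{\delta v}=\xi\times r-R\,\delta d,\qquad \dot{\delta\beta}=0, \tag{5}
$$
with output $\delta v$. For a calibrated accelerometer, $\delta d=0$.

**Assumption 1 (Uniform observability).** There exist $T,c_0>0$ such that, for all $t\ge0$, every solution of (5) satisfies
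$$
\int_t^{t+T}\|\delta v(\tau)\|^2d\tau\ \ge\ c_0^2\big(\|\delta v(t)\|^2+\|\xi(t)\|^2+\|\delta\beta\|^2\big).
$$

**Assumption 2 (Boundedness).** There exist $c_1,\dots,c_5>0$ such that $c_1\le\|r\|\le c_2$, $r$ is $c_3$-Lipschitz, $\|\omega\|\le c_4$ and $\|\beta\|\le c_5$.

**Assumption 3 (Required only if $d$ is unknown).** There exists $c_6>0$ such that, for every $t\ge0$ and $u\in\mathbb S^2$, the maximum and minimum of $u^\top a$ on $[t,t+T]$ differ by at least $c_6$.

Assumption 1 is the standard hypothesis of the local theory, and Assumption 2 consists of the bounds used in [1]. Our objective is to count the consistent states, and to find the smallest number of estimates that guarantees global convergence under these assumptions.

## IV. Discussions of Previous Works

The velocity-aided observers of Hua [2] and of Roberts and Tayebi [3] use a magnetometer and assume an unbiased gyroscope. Gyro bias is included in [4] and [1], still with a magnetometer. For an unbiased IMU, van Goor, Hamel and Mahony [8] obtained almost global convergence without a magnetometer, under persistency of excitation. Yi, Wang and Manchester [9] characterized distinguishability from vector measurements with an unbiased gyroscope. In that case the gyroscope reduces the unknown attitude to a constant rotation, so a single moving vector leaves either one solution or a circle of solutions.

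With gyro bias, this reduction fails. Estimators using one vector and a biased gyroscope were proposed in [10], [11], and Melis et al. [6] proved local exponential stability under uniform observability. Berkane's recent tutorial [12] lists almost global convergence with IMU bias estimation as an open problem for the framework developed there. Theorem 4 shows that, for the sensors considered here, uniform observability of the linearization cannot be a sufficient hypothesis for such a result. Theorem 3 gives the global conclusion that this hypothesis does support.

The closest work on nonlinear observability is that of Tang et al. [13], who gave sufficient conditions for global observability of INS/GPS, and that of Wu et al. [14]. The latter studied ground alignment, where the velocity is zero, and found at most two indistinguishable states for the single-axis rotations that they considered. We are not aware of a published sharp count for general accelerated motions. The fact that non-coplanar readings determine the accelerometer bias is known [14, Lemma 2].

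Our observer is assembled from known components: the cost-based reset of [1], Newton-type observers [15], sampling of the parameter set [16], IMU preintegration [17] and the solution of Wahba's problem [18]. The new point is that three retained estimates suffice, however weak the excitation and however large the bias bound.

## V. The Number of Consistent Attitude and Gyro-Bias States

In this section the accelerometer is calibrated, so the directions $n=a/\|a\|$ and $m=r/\|r\|$ are determined by the data. We call the motion *degenerate* if at least one of the following holds on $\mathcal I$:

- **(D1)** $m$ is constant.
- **(D2)** $n$ is constant, and $n\times\omega_y$ is a.e. constant.

Hovering satisfies (D1), and a steady coordinated turn satisfies (D2).

**Theorem 1.** *Let the accelerometer be calibrated, let $\omega$ be bounded and measurable, and let $a$ be Lipschitz and non-vanishing on $\mathcal I$.*

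*(a) If the motion is degenerate, every consistent state lies on a smooth curve of consistent states with nonzero tangent.*

*(b) If the motion is not degenerate, there are at most three consistent states. If there are three, then $n$ is not constant and $\|\dot n\|\in\{0,\|\dot m\|\}$ a.e.*

The bound is attained in Section VIII. Only (4) is used in the proof, so the theorem also applies to position measurements, and to any single vector known in both frames.

*Proof.* (a) Under (D1), the states $(\mathcal R_a(\vartheta,m)R,\,b)$ are consistent for every $\vartheta$. Under (D2), the attitude $R\,\mathcal R_a(\vartheta,n)$ maps $a$ to $r$ and has angular velocity $\omega+(\mathcal R_a(-\vartheta,n)-I)\omega$. The added term depends only on $n\times\omega$, so it is constant and can be absorbed into the bias.

(b) Suppose that the motion is not degenerate, and let $(R_j,b_j)$, $j=1,\dots,N$, be distinct consistent states, with $N\ge3$.

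*Step 1: Reduction to points on a circle.* Let $F$ and $G$ be parallel frames along $n$ and $m$, with complex rates $f$ and $\gamma$ as in (2). Since $R_jn=m$, we can write $R_j=G\,\mathcal R_a(\theta_j,e_3)F^\top$ with $\theta_j$ Lipschitz. Differentiation gives, a.e.,
$$
\omega_y-b_j=F\big(u_j-f,\ \dot\theta_j\big),\qquad u_j:=\gamma e^{-i\theta_j}. \tag{6}
$$
All the $u_j$ lie on the circle of radius $\rho:=|\gamma|=\|\dot m\|$ about the origin. Set $(\zeta_j,h_j):=-F^\top b_j$. Since $b_j$ is constant, (1) and (2) give
$$
\dot\zeta_j=ifh_j,\qquad \dot h_j=-\operatorname{Im}(\bar f\zeta_j). \tag{7}
$$
Define $o$ and $s$ by $F^\top\omega_y=(o-f,s)$. Then (6) becomes
$$
u_j=\zeta_j+o,\qquad \dot\theta_j=h_j+s. \tag{8}
$$
For $j\ne k$, the difference $\theta_{jk}=\theta_j-\theta_k$ is therefore $C^1$, and
$$
\dot\theta_{jk}=h_j-h_k,\qquad \zeta_j-\zeta_k=\gamma\big(e^{-i\theta_j}-e^{-i\theta_k}\big)\ \text{ a.e.} \tag{9}
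$$

If $b_j=b_k$, then $\theta_{jk}$ is a constant outside $2\pi\mathbb Z$, so $\gamma=0$ a.e. This is (D1). Hence the biases are distinct.

Since $\gamma$ is bounded, (9) and continuity give $\zeta_j=\zeta_k$ whenever $\theta_{jk}\in2\pi\mathbb Z$. At such a time, $|\dot\theta_{jk}|=\|b_j-b_k\|>0$. These times, over all pairs, thus form a finite set $Z$. By (9), the functions $\gamma,u_j,o$ have locally Lipschitz representatives on $\mathcal I\setminus Z$, which we use from now on.

As (D1) fails, $\gamma\neq0$ at some time outside $Z$. At that time $u_1,u_2,u_3$ are distinct points of a circle. Hence $\zeta_1,\zeta_2,\zeta_3$ are not collinear, and neither are $b_1,b_2,b_3$. It follows that $\gamma\ne0$ throughout $\mathcal I\setminus Z$, since $\gamma=0$ would give $\zeta_1=\zeta_2=\zeta_3$.

Let $Z'$ be the closed set of times at which $h_1=h_2=h_3$. These are the times at which $n$ is normal to the plane of $b_1,b_2,b_3$. If $Z'=\mathcal I$, then $n$, $F$, $\zeta_j$ and $\theta_{12}$ are constant. So are $u_1=(\zeta_1-\zeta_2)/(1-e^{i\theta_{12}})$ and $o$, which gives (D2). Therefore the open set
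$$
\Omega:=\operatorname{int}\mathcal I\setminus(Z\cup Z')
$$
is not empty.

*Step 2: Smoothness on $\Omega$.* Put $\lambda:=\dot\gamma/\gamma-is$. By (6)–(8), a.e. on $\Omega$,
$$
\dot u_j=(\lambda-ih_j)u_j=ifh_j+\dot o. \tag{10}
$$
For $j=1,2,3$, the second equality is a linear system in $(\lambda,-if,-\dot o)$ whose matrix has rows $(u_j,h_j,1)$. This matrix is invertible. Indeed, suppose that $\alpha_1u_j+\alpha_2h_j+\alpha_3=0$ for $j=1,2,3$. If $\alpha_1\ne0$, the three $u_j$ are collinear because the $h_j$ are real, which is impossible. If $\alpha_1=0$, then $\alpha_2=\alpha_3=0$ because the $h_j$ are not all equal.

The point $-o$ is the circumcenter of $\zeta_1,\zeta_2,\zeta_3$, so it is locally a smooth function of $F$. By the linear system, $\lambda$ and $f$ agree a.e. with smooth functions of $F$. Thus (2) is locally a smooth autonomous equation for $F$. We conclude that $F,f,\lambda,o,u_j,h_j,\rho$ have $C^\infty$ representatives on $\Omega$.

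*Step 3: The biases lie on a cubic curve.* Equation (10) factors as
$$
(ih_j-\lambda)(u_j+f)=\mu,\qquad \mu:=-\dot o-\lambda f, \tag{11}
$$
where $\mu$ does not depend on $j$.

We claim that $\mu$ does not vanish identically on any subinterval of $\Omega$. Suppose that it does. After shrinking the interval and relabeling $1,2,3$, we have $ih_3\ne\lambda$. Then $u_3=-f$, and $ih_1=ih_2=\lambda$ because the $u_j$ are distinct. By (10), $u_1$ and $u_2$ are constant, so $|f|=\rho$ is constant. By (7), $\operatorname{Im}(\bar f(u_1-u_2))=0$. Hence $f$ is constant, and so is $u_3$. This contradicts $\dot u_3=(\lambda-ih_3)u_3\ne0$.

The set $\Omega'=\{t\in\Omega:\mu\ne0\}$ is therefore open and dense in $\Omega$. On $\Omega'$, the Möbius map $u\mapsto\lambda+\mu/(u+f)$ sends three points of the circle $|u|=\rho$ to the imaginary axis. It thus maps this circle onto $i\mathbb R\cup\{\infty\}$. Its pole $-f$ must lie on the circle, so
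$$
|f|=\rho. \tag{12}
$$
By continuity, (12) holds on $\Omega$. On $Z'$ the direction $n$ takes at most two values, so $\dot n=0$ a.e. there. This proves the last assertion of the theorem.

On $\Omega'$, write $u_j=-fe^{i\varphi_j}$ with $\varphi_j\in(0,2\pi)$, and set
$$
x_j:=\cot(\varphi_j/2),\qquad K:=\frac{\mu}{2f}\neq0,\qquad L:=\operatorname{Im}(\dot f/f).
$$
The real numbers $x_j$ are distinct, and
$$
(1+ix_j)(u_j+f)=2f. \tag{13}
$$
Hence (11) reads $ih_j=\lambda+K(1+ix_j)$. Taking real parts for two values of $j$ shows that $K$ is real and $\operatorname{Re}\lambda=-K$. Together with (10), this gives
$$
h_j=\operatorname{Im}\lambda+Kx_j,\qquad \dot\rho=-K\rho. \tag{14}
$$
The points $(u_j,h_j)$ thus lie on a space cubic drawn on a circular cylinder. It is the curve known in vision as the horopter [19].

By (10) and (14), $\dot\varphi_j=\operatorname{Im}\lambda-h_j-L=-(Kx_j+L)$. Equivalently,
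$$
\dot x_j=\tfrac12(1+x_j^2)(Kx_j+L). \tag{15}
$$
By (7) and (8), $\dot h_j=\rho^2\sin\varphi_j+\operatorname{Im}(\bar fo)$, where $\sin\varphi_j=2x_j/(1+x_j^2)$. Comparing this with the derivative of (14), we obtain
$$
\dot Kx_j+\frac K2(1+x_j^2)(Kx_j+L)-\frac{2\rho^2x_j}{1+x_j^2}=C(t), \tag{16}
$$
with a real function $C$ that does not depend on $j$.

*Step 4: A fourth state is impossible.* Suppose that $N=4$, and work on an interval contained in $\Omega'$. Define
$$
\mathrm D=\frac1K\frac{d}{dt},\qquad \ell=\frac LK,\qquad q=\frac{\dot K}{K^2},\qquad \kappa=\frac{4\rho^2}{K^2}>0.
$$
By (16), $x_1,\dots,x_4$ are roots of the real monic quintic
$$
P(x)=(1+x^2)\Big((1+x^2)(x+\ell)+2qx-\frac{2C}{K^2}\Big)-\kappa x .
$$
Its fifth root $x_5=-\ell-x_1-\dots-x_4$ is real and smooth. Let $\Sigma_k$ be the elementary symmetric functions of the five roots. The coefficients of $x^4$ and $x^3$, and the value $P(i)=-i\kappa$, give
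$$
\Sigma_1=-\ell,\qquad \Sigma_2=2+2q,\qquad \prod_{j=1}^5(x_j-i)=i\kappa. \tag{17}
$$
By (14), $\mathrm D\kappa/\kappa=-2-2q=-\Sigma_2$.

For $j\le4$, (15) reads $2\,\mathrm Dx_j=(1+x_j^2)(x_j+\ell)$. Define a real function $\delta$ by
$$
2\,\mathrm Dx_5=(1+x_5^2)(x_5+\ell+\delta).
$$
The logarithmic derivative of the product in (17) gives
$$
-2\Sigma_2=\sum_{j=1}^5(x_j+i)(x_j+\ell)+\delta(x_5+i).
$$
The sum equals $\Sigma_1^2-2\Sigma_2+\ell\Sigma_1+i(\Sigma_1+5\ell)=-2\Sigma_2+4i\ell$. Therefore
$$
\delta=-4\ell,\qquad \ell\,x_5=0.
$$
If $\ell\ne0$ at some time, then $x_5=0$ nearby, and $0=2\,\mathrm Dx_5=\ell+\delta=-3\ell$, a contradiction. Hence $\ell\equiv\delta\equiv0$, and all five roots satisfy $2\,\mathrm Dx=x+x^3$.

The power sums $p_k=\sum_{j=1}^5x_j^k$ then satisfy $2\,\mathrm Dp_k=k(p_k+p_{k+2})$. From $p_1\equiv0$ we get $p_3\equiv0$, and then $p_5\equiv0$. Newton's identities give $\Sigma_1=\Sigma_3=\Sigma_5=0$, so $P$ is odd. As its roots are real, $P(x)=x(x^2-y_1^2)(x^2-y_2^2)$ with $y_1,y_2\in\mathbb R$. Evaluating at $x=i$ yields
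$$
\kappa=-(1+y_1^2)(1+y_2^2)<0,
$$
which contradicts $\kappa=4\rho^2/K^2$. ∎

In particular, suppose that the apparent acceleration has a fixed direction in the body, as for an ideal multirotor. Then a non-degenerate motion has at most two consistent states.

## VI. The Number of Consistent States With Accelerometer Bias

An unknown accelerometer bias can have a mirror image, so Theorem 1 alone would allow six states. The exact number is smaller.

**Theorem 2.** *Let both biases be unknown, let $\omega$ and $a$ be as in Theorem 1, and let $\mathcal A$ be the affine hull of $a_y(\mathcal I)$.*

*(a) If $\mathcal A$ contains the true bias $d$, in particular if the readings are not coplanar, then all consistent states have the same $d$, and Theorem 1 applies.*

*(b) If $m$ is not constant and $a_y$ is not confined to a line on any subinterval, there are at most four consistent states. Under these hypotheses, the value four is attained.*

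*Proof.* Every consistent state satisfies $\|a_y-d\|=\|r\|$. If two values $d\ne\tilde d$ occur, then $\mathcal A$ lies in their bisecting plane, which contains neither of them. This proves (a).

In case (b), $\dim\mathcal A\ge2$, so at most two values of the accelerometer bias occur. For each of them, (D1) and (D2) fail, and Theorem 1 allows at most three states. It remains to exclude three states $j=1,2,3$ with bias $d$ together with two states $j=4,5$ with bias $\tilde d\ne d$.

*Step 1: The mirrored states.* In this situation $\mathcal A$ is the bisecting plane. Let $\nu$ be its unit normal, and put $H=H(\nu)$ and $\omega_j=\omega_y-b_j$. We use the notation of the previous proof for the first three states. Since $a_y-\tilde d=-H(a_y-d)$, the attitudes $R_jH$, $j=4,5$, map $n$ to $-m$ and have angular velocities $H\omega_j$. They are therefore consistent with the directions $(n,-m)$ and the gyro signal $H\omega_y$. We mark the corresponding quantities with a tilde.

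A parallel frame along $-m$ is $GH(e_1)$, and its rate is $\tilde\gamma=\bar\gamma$. By the argument following (9), we can choose an interval in $\Omega'$ on which $\tilde u_4\ne\tilde u_5$. There $\tilde\gamma$ is locally Lipschitz and nonzero, so (10) and (11) hold a.e. for the mirrored pair. Moreover,
$$
\operatorname{Re}\tilde\lambda=\dot\rho/\rho=-K\ne0 .
$$
Thus $i\tilde h_j-\tilde\lambda\ne0$. As $\tilde u_4\ne\tilde u_5$, (11) gives $\tilde\mu\ne0$ and $\tilde u_j\ne-f$ a.e. After shrinking the interval, $\tilde u_j\ne-f$ everywhere on it.

Since $|\tilde u_j|=\rho=|f|$, we can define $\tilde x_j$ as before. The derivation of (13)–(15) used only (12) and two distinct points. It gives $\tilde K=-\operatorname{Re}\tilde\lambda=K$, so $\tilde x_4$ also solves (15).

*Step 2: A contradiction.* For a solution $x=\cot(\varphi/2)$ of (15), set $u=-fe^{i\varphi}$ and $W(x)=F(u-f,Kx)$. We have $\dot f=(-K+iL)f$ and, by (13),
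$$
\dot u=-K(1+ix)u=-Kf(1-ix).
$$
The complex component of $F^\top\dot W$ is therefore $\dot u-\dot f-ifKx=-iLf$. By (2),
$$
\tfrac{d}{dt}W(x)\in L\dot n+\mathbb R\,n. \tag{18}
$$
With $\sigma=\operatorname{Im}(\dot\gamma/\gamma)$, equations (6), (8) and (14) give
$$
\omega_1=\sigma n+W(x_1),\qquad H\omega_4=-\sigma n+W(\tilde x_4).
$$
Adding these, we find
$$
W(x_1)+W(\tilde x_4)=2\nu\nu^\top\omega_1+H(b_1-b_4)\quad\text{a.e.}
$$
The left side is smooth, and its component orthogonal to $\nu$ is constant. Its derivative is thus parallel to $\nu$. Taking the scalar product with $\nu\times n$ and using (18), we obtain $L\det(\nu,n,\dot n)=0$.

One of the two factors vanishes on a subinterval. If $L\equiv0$, the vector $F(f/|f|,0)$ is constant and orthogonal to $n$. If $\det(\nu,n,\dot n)\equiv0$, we use $\dot n\neq0$ to shrink the interval so that $\nu\times n\ne0$, and then $\nu\times n$ has constant direction. In both cases $n$ stays on a great circle, so $a_y$ stays in a plane through $d$. It also stays in $\mathcal A$, which does not contain $d$. Hence $a_y$ is confined to a line on a subinterval, contrary to the hypothesis.

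*Step 3: Four states occur.* For $t$ near zero, let
$$
p=(\cos t,\sin t,0)^\top,\qquad \omega_y=(1,\tan t,0)^\top,\qquad k=(0,1,1)^\top/\sqrt2 .
$$
Let $\dot R_1=R_1[\omega_y]_\times$ with $R_1(0)=I$, and define
$$
y=\sqrt2\,(R_1^\top k)\times p,\qquad a_y=y/(e_2^\top y),\qquad r=R_1a_y .
$$
Then $H(p)a_y=-a_y$, $H(k)r=-r$ and $a_y-2e_2=-H(e_2)a_y$. Also, $H(p)\omega_y=\omega_y$ and $H(p)\frac{d}{dt}H(p)=-2[e_3]_\times$. These identities show that the following four states satisfy (4).

| Attitude | Gyro bias | Accelerometer bias |
|---|---|---|
| $R_1$ | $0$ | $0$ |
| $R_2=H(k)R_1H(p)$ | $2e_3$ | $0$ |
| $H(k)R_1H(e_2)$ | $2e_1$ | $2e_2$ |
| $H(k)R_2H(e_2)$ | $2e_1-2e_3$ | $2e_2$ |

At $t=0$ we have $y=(0,1,-1)^\top$, $\dot y=(-1,-1,-1)^\top$ and $\ddot y=(2,-2,2)^\top$, with determinant $-4$. Near zero, $a_y$ is therefore collinear on no subinterval. Finally, $\dot y+\omega_y\times y=-e_1$ at $t=0$. This vector is not parallel to $y$, so $m$ is not constant. ∎

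## VII. A Hybrid Velocity-Aided Observer With Three Estimates

Let $\mathcal B=\{\beta:\|\beta\|\le c_5\}$. We equip $SO(3)\times\mathcal B$ with the product distance, denoted by $\operatorname{dist}$. The measurements may now contain additive measurable noise of norm at most $w$ at all times.

Let $t_k=kT$. On the window $[t_k,t_{k+1}]$, with $\tau=t-t_k$, define
$$
Y(\tau)=v(t)-v(t_k)-g\tau e_3 .
$$
For a trial bias $\beta$, with $d$ set to its known value in the calibrated case, integrate
$$
\dot\Phi_\beta=\Phi_\beta[\omega_y-b]_\times,\qquad \dot P_\beta=\Phi_\beta(a_y-d),\qquad \Phi_\beta(0)=I,\quad P_\beta(0)=0. \tag{19}
$$
A trial state $z=(R,\beta)$ at time $t_k$ has residual and cost
$$
\varrho_z=Y-RP_\beta,\qquad J(z)=\|\varrho_z\|_{L^2(0,T)} .
$$
Write $z\oplus(\xi,\delta\beta)=(e^{[\xi]_\times}R,\ \beta+\delta\beta)$. The Jacobian of $RP_\beta$ in these coordinates is
$$
A_z(\xi,\delta\beta)=\xi\times RP_\beta+R\,\frac{\partial P_\beta}{\partial\beta}\,\delta\beta .
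$$
The *Gauss–Newton update* $z^+$ is $z\oplus A_z^\dagger\varrho_z$, followed by projection of the bias onto $\mathcal B$. Here $\dagger$ denotes the pseudoinverse.

The observer has a parameter $\eta>0$ and a finite set $\mathcal N\subset\mathcal B$, of cardinality $M$, that comes within $h$ of every point of $\mathcal B$. It carries three estimates $(\hat R_j,\hat\beta_j)\in SO(3)\times\mathcal B$, $j=1,2,3$, and one auxiliary bias $\hat\beta_0\in\mathcal N$.

**Flow.** During a window, the biases are constant and $\dot{\hat R}_j=\hat R_j[\omega_y-\hat b_j]_\times$. For each of the four biases, the observer integrates (19), its derivative with respect to $\beta$, and the Gram matrix of the entries of $Y$, $P_\beta$ and $\partial P_\beta/\partial\beta$.

**Jump.** At the end of the window, it performs the following steps, with ties broken arbitrarily.

1. For $j=0,\dots,3$, form $z_j=(R_j,\hat\beta_j)$, where $R_j$ minimizes $J(\cdot,\hat\beta_j)$. This is Wahba's problem, solved by a $3\times3$ singular value decomposition [18].
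2. Discard one candidate. If some two candidates are at distance less than $\eta$, discard the costlier member of one such pair. Otherwise, discard the costliest of the four.
3. For each remaining $z_j$, compute $z_j^+=(R_j^+,\beta_j^+)$. The three new estimates are $\big(R_j^+\Phi_{\hat\beta_j}(T),\ \beta_j^+\big)$.
4. Move $\hat\beta_0$ to the next element of $\mathcal N$, cyclically, and restart the integrators.

These steps need only the stored matrices. The observer is thus finite-dimensional, and it differentiates no measurement. Its timer and integrators start at $t=0$, and its error is
$$
E(t)=\min_{j=1,2,3}\operatorname{dist}\big((\hat R_j(t),\hat\beta_j(t)),\,(R(t),\beta)\big).
$$

**Theorem 3.** *There exist $\eta,h,\bar w>0$, depending only on the constants in the assumptions, and $\Gamma>0$, depending also on $M$, with the following property. For every motion satisfying Assumptions 1 and 2, and Assumption 3 if $d$ is unknown, for all initial estimates in $SO(3)\times\mathcal B$ and all $w\le\bar w$,*
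$$
E(t)\le\Gamma\big(2^{-t/T}E(0)+w\big),\qquad t\ge0 .
$$

Before the proof, we explain the role of Theorem 1. A false state may fit the data as well as the true one, so keeping only the cheapest candidate can lose the true state. Theorem 1 implies that four well-separated candidates cannot all have a small cost. One of four can therefore always be discarded safely. The index that attains the minimum in $E(t)$ may change with time.

*Proof.* Let $z^*=(R^*,\beta^*)$ be the true state at the start of a window. For $w\le1$, the linear equations (19) and Assumption 2 show that the first two derivatives of $z\mapsto\varrho_z$ are uniformly bounded. They also show that noise changes $\varrho_z$ and $A_z$ by $O(w)$. All constants below are uniform over windows and admissible motions. Without noise, $\varrho_{z^*}=0$, and $A_{z^*}y$ is the output of (5) with $\delta v(t_k)=0$ and $(\xi(t_k),\delta\beta)=y$. Hence, without noise,
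$$
\|A_{z^*}y\|_{L^2}\ge c_0\|y\|. \tag{20}
$$

*Step 1: A uniform version of Theorem 1.* We claim that for every $\eta>0$ there is $\bar\varepsilon>0$ such that, if $w\le\bar\varepsilon$, no four points of $SO(3)\times\mathcal B$ have costs at most $\bar\varepsilon$ and mutual distances at least $\eta$.

Otherwise there is a sequence of admissible windows, shifted to $[0,T]$, each with four $\eta$-separated points whose noise-free costs tend to zero. Along a subsequence, $R$ and $r$ converge uniformly by the Arzelà–Ascoli theorem, $\omega$ converges weak-$*$ in $L^\infty$, and the true bias and the four points converge.

The corresponding functions $\Phi_\beta$ are equi-Lipschitz, so we may assume that they converge uniformly. Uniform convergence of one factor and weak-$*$ convergence of the other allow passage to the limit in the integral forms of (3) and (19). The limit is a motion on $[0,T]$ satisfying Assumption 2, and also the condition of Assumption 3 when it is imposed. It satisfies (20), because the coefficients of (5) converge uniformly.

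The four limit points are distinct and have zero cost, so they define consistent states. If $d$ is unknown, they share the true $d$ by Theorem 2(a). By Theorem 1(b), the limit motion is degenerate. By Theorem 1(a), a curve of zero-cost states passes through $z^*$ with nonzero tangent. This tangent lies in $\ker A_{z^*}$, which contradicts (20).

*Step 2: Local estimates.* Let $\Delta=\operatorname{dist}(z,z^*)$, and write $z^*=z\oplus y$ with $\|y\|=\Delta$. Taylor's formula gives
$$
\varrho_z=A_zy+O(\Delta^2+w).
$$
By (20), the smallest singular value of $A_z$ is at least $c_0/2$ when $\Delta$ and $w$ are small. In that case $A_z^\dagger\varrho_z=y+O(\Delta^2+w)$. Projection onto $\mathcal B$ does not increase the bias error. Hence there are $\Delta_0>0$, $w_0\in(0,1]$ and $C_1$ such that, for $\Delta\le\Delta_0$ and $w\le w_0$,
$$
\Delta\le C_1\big(J(z)+w\big),\qquad \operatorname{dist}(z^+,z^*)\le C_1(\Delta^2+w). \tag{21}
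$$

Next, let $\beta\in\mathcal B$ be arbitrary, and let $R=\mathcal R_a(\theta,u)R^*$, with $\theta\in[0,\pi]$, minimize $J(\cdot,\beta)$. Then $J(R,\beta)\le J(R^*,\beta)=O(\|\beta-\beta^*\|+w)$. The noise-free cost of $(R,\beta^*)$ obeys a bound of the same form. With $P$ the noise-free value of $P_{\beta^*}$, that cost equals
$$
\|(R-R^*)P\|_{L^2}=2\sin(\theta/2)\,\|u\times R^*P\|_{L^2}\ \ge\ \frac{2c_0}{\pi}\,\theta,
$$
by (20). Consequently, for some $C_2$, every candidate satisfies
$$
\max\{J(z_j),\ \operatorname{dist}(z_j,z^*)\}\le C_2\big(\|\hat\beta_j-\beta^*\|+w\big). \tag{22}
$$

*Step 3: A good candidate survives.* Take $\eta=\Delta_0/2$, and let $\bar\varepsilon$ be given by Step 1. Require
$$
\bar w\le\min\{w_0,\bar\varepsilon\},\qquad C_2(h+\bar w)\le\min\{\Delta_0/2,\ \bar\varepsilon\}.
$$
Let $\varepsilon_k=\min_{0\le j\le3}\|\hat\beta_j-\beta^*\|$ during window $k$, and suppose that $\varepsilon_k\le h$. Let $z'$ be a candidate attaining this minimum. By (22), $J(z')\le\bar\varepsilon$ and $\operatorname{dist}(z',z^*)\le\Delta_0/2$.

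By Step 1, $z'$ cannot be the costliest of four $\eta$-separated candidates. So either $z'$ is retained, or a retained candidate lies within $\eta$ of $z'$ and has no larger cost. In both cases, some retained $z$ satisfies
$$
\operatorname{dist}(z,z^*)\le\Delta_0,\qquad J(z)\le C_2(\varepsilon_k+w).
$$
Apply both parts of (21) to $z$. Propagating an attitude over one window with bias $\hat b$ adds at most $T(\|\hat b-b\|+w)$ to its error. We obtain constants $C_3,C_4$, independent of $h$, such that
$$
\varepsilon_{k+1}\le C_3(\varepsilon_k^2+w),\qquad E(t)\le C_4(\varepsilon_k+w)\quad\text{for }t\in[t_{k+1},t_{k+2}). \tag{23}
$$

*Step 4: Global convergence.* Require also $h\le1/(2C_3)$ and $\bar w\le h/(2C_3)$. Then $\varepsilon_k\le h$ implies $\varepsilon_{k+1}\le\varepsilon_k/2+C_3w\le h$. Since $\hat\beta_0$ visits all of $\mathcal N$, we have $\varepsilon_{k_0}\le h$ for some $k_0\le M-1$. Therefore
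$$
\varepsilon_k\le2^{-(k-k_0)}\varepsilon_{k_0}+2C_3w,\qquad k\ge k_0. \tag{24}
$$

If $E(0)\le h$, take $k_0=0$. Then $\varepsilon_0\le E(0)$, and $E(t)\le(1+T)E(0)+Tw$ on the first window. If $E(0)>h$, then $\varepsilon_{k_0}<E(0)$, and up to the time $t_{k_0+1}\le MT$ we use
$$
E(t)\le\pi+2c_5\le(\pi+2c_5)E(0)/h .
$$
In both cases, (23) and (24) give the stated bound. ∎

## VIII. Two Estimates Are Not Enough

**Theorem 4.** *Let the accelerometer be calibrated, and let $c_5>0$ be arbitrary. There are three periodic motions with identical measurements that satisfy Assumptions 1 and 2 with bias bound $c_5$. For any estimator with two attitude outputs, and any initialization, on at least one of these motions both outputs are at least $45^\circ$ from the true attitude along a sequence of times tending to infinity.*

*Proof.* Let $0<\epsilon\le c_5/2$, and fix $Q\in SO(3)$ with $Qe_2=-e_3$. Define
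$$
\omega_\pm=-\sqrt2\,\epsilon\,(e_3\pm e_1),\qquad R_0=Q,\qquad R_\pm(t)=Q\,H(e_1)\,e^{t[\omega_\pm]_\times},
$$
$$
a(t)=2g\,(2+\sin\epsilon t)\,\big(\sqrt2\cos\epsilon t,\ \sin\epsilon t,\ 0\big)^\top .
$$
With the scalar part written first, unit quaternions for $Q^\top R_\pm$ are
$$
\Big(\pm\frac{\sin\epsilon t}{\sqrt2},\ \cos\epsilon t,\ \frac{\sin\epsilon t}{\sqrt2},\ 0\Big). \tag{25}
$$
Both are rotations about $a(t)$, so $R_0a=R_+a=R_-a=:r$. The mean of $r$ is $-ge_3$, so the three motions can share a periodic velocity. With biases $b_0=0$ and $b_\pm=-\omega_\pm$, of norm at most $2\epsilon$, they all give $\omega_y=0$. Their measurements are thus identical, and Assumption 2 holds.

To verify Assumption 1, take $T=2\pi/\epsilon$, and let a solution of (5) have $\delta v\equiv0$ on an interval of length $T$. Then $\xi$ is parallel to $r$ on this interval. In particular, $\xi$ and $\dot\xi=-R\,\delta b$ are orthogonal to $Qe_3$.

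For $R=R_\pm$, this makes $\delta b$ orthogonal to $e^{-t[\omega_\pm]_\times}e_3$ throughout the interval. These vectors sweep a cone of half-angle $45^\circ$ and span $\mathbb R^3$, so $\delta b=0$. Then $\xi$ is constant and parallel to the rotating vector $r$, so $\xi=0$.

For $R=R_0$, we have $Q^\top\xi=(\xi_1,\xi_2,0)^\top$ with $\xi_1,\xi_2$ affine in $t$, and $\xi_1\sin\epsilon t=\sqrt2\,\xi_2\cos\epsilon t$. The functions $\sin\epsilon t$, $\cos\epsilon t$, $t\sin\epsilon t$ and $t\cos\epsilon t$ are linearly independent. Hence $\xi\equiv0$ and $\delta b=0$.

In each case the observability Gramian is positive definite. It is continuous and periodic in the initial time, so Assumption 1 holds.

When $\cos\epsilon t=0$, (25) shows that the three attitudes are $Q$ and $Q\,\mathcal R_a(\pm\pi/2,e_2)$. They are pairwise at least $90^\circ$ apart, so each output is at distance less than $45^\circ$ from at most one of them. The outputs are the same for the three motions. At each such time, one attitude is therefore at least $45^\circ$ from both outputs, and for one of the motions this happens infinitely often. ∎

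Theorem 4 also excludes almost global convergence with one or two outputs. Otherwise, the three full-measure sets of successful initializations would have a common point.

The triple ambiguity does not require $m$ to move on a great circle. For a scalar function $\sigma(t)$, let $U(t)\in SO(3)$ solve $\dot U=U[\sigma m]_\times$. The attitudes $UR_0$ and $UR_\pm$ are consistent with the common gyro signal $\sigma n$ and the common inertial direction $Um$. The geodesic curvature of $Um$ is $\sigma/\|\dot m\|$, which can be prescribed freely. Thus every regular smooth path of the inertial direction, including an arbitrarily small circle around the vertical, carries three consistent states when traversed at a suitable speed with a suitable attitude motion.

## IX. Conclusion

For a Lipschitz, non-vanishing apparent acceleration and a calibrated accelerometer, GPS and IMU measurements leave at most three attitude and gyro-bias states, except for two explicit types of motion. Under boundedness and uniform observability, three is also the exact number of estimates needed for global convergence. With an unknown accelerometer bias, the sharp count is four under the hypotheses of Theorem 2(b), and three estimates suffice when the readings are uniformly non-coplanar.

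Two questions remain open. We have not determined the count with an unknown accelerometer bias when the readings stay on a line that misses the bias. In addition, the mesh size and noise margin in Theorem 3 come from a compactness argument. They are not explicit, and a fine mesh lengthens the guaranteed transient.
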